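# On the Exhaustivity of Conformal Divergences without Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman and conformal divergences are usually characterized from a formula for their population minimizer, written in a given coordinate system. We show that neither the formula nor the coordinates need be assumed. Take a continuous divergence on a topological manifold of dimension $d$, whose population minimizers are unique and vary continuously. Call *segment* the arc of minimizers of two weighted points.

For $d\ge2$, the minimizer of a union of two samples always lies on the segment joining their minimizers if and only if the divergence is conformal in some $(u,v)$-geometric structure. For $d\ge3$, the minimizers of each finite set are closed under taking segments, and segments do not branch, if and only if the divergence to each data point is locally an increasing function of a Bregman divergence in such a structure. The branching condition is superfluous for the smooth divergences of information geometry.

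In both theorems, the dual coordinates and the convex generator are conclusions, and the bound on $d$ is sharp. We deduce an all-or-nothing law for robustness to outliers, and classify the symmetric cases.

## 1 Introduction

Centroid-based clustering replaces each group of observations by one representative, the *population minimizer* of a divergence over the group. Ordinary Bregman divergences are the standard choice [2]. They are *exhaustive* for the sample average, meaning that no other divergence has this minimizer [3], [4], [5].

Total Bregman divergences were introduced later, for their invariance and robustness [6]. Nock, Nielsen and Amari [1] placed both families in the class of conformal divergences,
$$D(y:x)=g(x)\,D_\varphi(v(y):v(x)).\tag{1}$$
Here $g$ is a positive factor, $v$ a coordinate mapping and $\varphi$ a convex generator. With $u=\nabla\varphi\circ v$, the left population minimizer of points $x_i$ with weights $w_i$ is the weighted $u$-mean
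$$\mu=u^{-1}\left(\frac{\sum_i w_i\,g(x_i)\,u(x_i)}{\sum_i w_i\,g(x_i)}\right).\tag{2}$$
They also gave a converse: a smooth divergence whose left minimizer is a weighted $u$-mean is conformal.

This explains (1) by (2), but leaves (2) unexplained. One of the two problems raised in [1] is to identify a principled class of divergences with good clustering properties. A full answer should start from the properties and produce $g$, $u$, $v$ and $\varphi$.

In this paper we give such an answer. The data space is only a topological manifold, and the divergence need not be differentiable. We study two properties:

- *merging*: when two clusters are merged, the new center lies between the two old centers;
- *closure*: a center of centers of a data set is again a center of that data set, for suitable weights.

The meaning of "between" is supplied by the divergence itself. Our main contributions are:

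- a proof that merging alone characterizes conformal divergences, in every dimension $d\ge2$ (Theorem 1);
- a proof that, for $d\ge3$, closure and the absence of branching already force a $(u,v)$-geometric structure, with the multiplication by $g(x)$ in (1) replaced locally by an increasing function (Theorem 2);
- a proof that closure alone suffices for smooth divergences that induce a Riemannian metric (Corollary 1).

We also show that (i) a minimizer with the merging property resists either every amount of contamination or none; (ii) the symmetric cases come from the geometries of constant curvature; (iii) the bounds on $d$ and the branching condition cannot be removed.

Section 2 gives definitions, and Section 3 compares our setting with earlier characterizations. Sections 4 and 5 treat merging and closure. Section 6 is devoted to robustness, Section 7 discusses the results, and Section 8 concludes. The longer proofs are in an Appendix, Section 9.

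## 2 Definitions

Throughout, $M$ is a Hausdorff, second countable topological manifold of dimension $d\ge1$, without boundary. A *divergence* is a continuous function $D:M\times M\to[0,\infty)$ that vanishes exactly on the diagonal. A *sample* is a nonzero finite sum $\nu=\sum_i w_i\delta_{x_i}$ with $w_i\ge0$. We write
$$f_x\doteq D(\cdot:x),\qquad f_\nu\doteq\sum_i w_if_{x_i}.$$
We work with left minimizers. Statements for right minimizers follow by swapping the arguments of $D$.

**Definition 1.** $D$ is *well-posed* if every $f_\nu$ has a unique minimizer $\mu(\nu)$, and if for each sample size $\mu(\nu)$ is continuous in the points and weights. $D$ has *compact balls* if every set $\{y:f_x(y)\le f_x(z)\}$ is compact.

Let $D$ be well-posed. The *mean set* $C(S)$ of a finite set $S$ consists of the minimizers of all samples supported in $S$; the name is from [7]. The *segment* $[x,y]\doteq C(\{x,y\})$ is traced by
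$$\mu_t(x,y)\doteq\mu\big((1-t)\delta_x+t\delta_y\big),\qquad 0\le t\le1.$$
We write $(x,y)$ for the segment with $x$ and $y$ removed.

**Lemma 1.** *If $x\neq y$, then $[x,y]$ is an arc from $x$ to $y$, along which $f_x$ strictly increases and $f_y$ strictly decreases. Moreover, $y\in(x,z)$ for some $z$. The relation $z\in[x,y]$ is closed in $M^3$.*

(Proof in Appendix, Subsection 9.1)

**Definition 2.** We consider three properties of a well-posed divergence.

- **(M)** *Merging:* $\mu(\nu+\nu')\in[\mu(\nu),\mu(\nu')]$ for all samples $\nu,\nu'$.
- **(C)** *Closure:* if $p,q\in C(S)$, then $[p,q]\subseteq C(S)$.
- **(N)** *No branching:* if $[x,y]$ and $[x,y']$ share a point other than $x$, then one contains the other.

Under (M), the path $t\mapsto\mu((1-t)\nu+t\nu')$ joins the ends of the arc $[\mu(\nu),\mu(\nu')]$ inside this arc, and so covers it. Hence (M) implies (C). Under (C), the segment joining two points of $[x,y]$ is the subarc between them. In particular, two segments issued from $x$ intersect in an initial subarc of each, possibly reduced to $x$.

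We now define the structure to be recovered. It is the $(u,v)$-geometric structure of [1], [8], with minimal regularity. As usual,
$$D_\psi(a:b)\doteq\psi(a)-\psi(b)-(a-b)^\top\nabla\psi(b).$$

**Definition 3.** A *geometric structure* on $M$ is a homeomorphism $u$ from $M$ onto an open convex set $\Omega\subseteq\mathbb R^d$, together with a strictly convex $C^1$ function $\psi$ on $\Omega$. We put $v\doteq\nabla\psi\circ u$, let $\varphi$ be the convex conjugate of $\psi$, and set
$$B(y:x)\doteq\psi(u(x))-u(x)^\top v(y)+\varphi(v(y)).\tag{3}$$
A divergence is *conformal* if $D(y:x)=g(x)B(y:x)$ for some geometric structure and some continuous $g>0$.

The map $\nabla\psi$ is continuous and injective, hence open. On the open set $v(M)$, the function $\varphi$ is $C^1$ and $\nabla\varphi\circ v=u$. We have
$$B(y:x)=D_\varphi(v(y):v(x))=D_\psi(u(x):u(y)),$$
so Definition 3 agrees with (1).

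Finally, for real functions defined near $q$, we write $f\sim_q\tilde f$ if $f(y)\le f(z)\Leftrightarrow\tilde f(y)\le\tilde f(z)$ for all $y,z$ in some neighborhood of $q$.

## 3 On exhaustivity: with and without coordinates

Axioms that produce a coordinate mapping go back to Kolmogorov and Nagumo [9]. Chew [10] gave such axioms for means with a weight function. These results concern an interval, whose order provides the meaning of "between".

In higher dimension, the closest precedents for Theorem 1 are due to Billot, Gilboa, Samet and Schmeidler [11] and to Hamze Bajgiran and Owhadi [12]. They consider aggregation rules with values in a vector space. If the aggregate of a union lies strictly inside the straight segment between the two aggregates, and the range is not collinear, then the rule is a weighted average. In (M), the segments are unknown arcs, and the main task is to prove that one chart straightens all of them.

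On the side of losses, Heskes [13] obtains (1) with constant $g$ from an exact bias–variance identity. His theorem also produces a coordinate mapping, but from an equation between values of the loss. Our hypotheses concern only the positions of minimizers. Navas [14] starts from an affine connection on the simplex and determines the losses that elicit its barycenter.

Theorem 2 has precedents for special distances. In dimension at least three, inner product norms are characterized by the existence of optimal locations in the convex hull of the data [15], [16]. For Riemannian distances, closure is akin to Cartan's axiom of planes, which forces constant curvature. Goodwin et al. [7] study how mean sets differ from convex hulls in geodesic spaces. Kartik and Kleiner [17] obtain affine representations of preferences when the types preferring one option to another form a convex set. We assume no such property.

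| | Given in advance | Hypothesis | Conclusion |
|---|---|---|---|
| [3], [4], [5] | vector space | minimizer is the average | Bregman |
| [1, Lemma 2] | mapping $u$, smoothness | minimizer is a weighted $u$-mean | conformal |
| [11], [12] | vector space | merging along straight segments | weighted average |
| [13] | subset of $\mathbb R^d$ | bias–variance identity | (1) with constant $g$ |
| [15], [16] | normed space | minimizers in the convex hull | inner product |
| Theorem 1 | topological manifold | (M) | conformal |
| Theorem 2 | topological manifold | (C), (N) | locally increasing in $B$ |

*Table 1: What is assumed and what is obtained.*

## 4 Population minimizers that merge

**Theorem 1.** *Let $d\ge2$. A divergence on $M$ is well-posed and satisfies (M) if and only if it is conformal. Its population minimizer is then given by (2).*

(Proof in Appendix, Subsection 9.3)

The proof first uses the topology of $M$ to show that merging is strict: two distinct centers never merge into one of them. Linear algebra on samples then shows that the minimizer is determined by $d+1$ additive statistics, which are $g$ and $gu$.

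The topological input is the following lemma, which we also use in Section 5. Given samples $\nu_1,\nu_2,\nu_3$, let $W$ be the triangle of probability vectors in $\mathbb R^3$, and put
$$m(w)\doteq\mu\Big(\sum_i w_i\nu_i\Big),\qquad T\doteq m(W),\qquad\Gamma\doteq m(\partial W).\tag{4}$$

**Lemma 2.** *Let $D$ be well-posed, and suppose that some $y\in T$ is not in $\Gamma$. Then the loop $m|_{\partial W}$ is not contractible in $T\setminus\{y\}$, and $T$ is not covered by countably many segments.*

(Proof in Appendix, Subsection 9.2)

## 5 Population minimizers with the closure property

Closure is much weaker than merging, since it says nothing about the weights needed to reach a given center. It nevertheless forces the same geometry.

**Theorem 2.** *Let $d\ge3$ and let $D$ be well-posed. The following are equivalent:*

1. *$D$ satisfies (C) and (N);*
2. *there is a geometric structure such that $f_x\sim_qB(\cdot:x)$ for all $x\ne q$.*

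*In this case $u(C(S))=\operatorname{conv}u(S)$ for every finite $S$. If in addition $D$ has compact balls, then*
$$D(y:x)=F\big(x,\,D_\varphi(v(y):v(x))\big),\tag{5}$$
*where each $F(x,\cdot)$ is continuous and strictly increasing.*

(Proof in Appendix, Subsection 9.6)

Conformal divergences are the case $F(x,t)=g(x)t$. Statement 2 is local because the level sets of $B(\cdot:x)$ may be disconnected in a general domain. The direct implication has two stages, which build $u$ and then $\psi$.

**Lemma 3.** *Let $d\ge3$, and let $D$ be well-posed and satisfy (C) and (N). There is a homeomorphism $u$ from $M$ onto an open convex subset of $\mathbb R^d$ that maps each $[x,y]$ onto the straight segment from $u(x)$ to $u(y)$.*

(Proof in Appendix, Subsection 9.4)

**Lemma 4.** *Let $D$ be a divergence on an open convex set $\Omega\subseteq\mathbb R^d$, with $d\ge3$. Suppose that, for every finite $S$,*
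$$z\in\operatorname{conv}S,\ \ y\ne z\quad\Longrightarrow\quad f_x(z)<f_x(y)\ \text{ for some }x\in S.\tag{6}$$
*Then there is a strictly convex $C^1$ function $\psi$ on $\Omega$ such that $f_x\sim_qD_\psi(x:\cdot)$ for all $x\ne q$.*

(Proof in Appendix, Subsection 9.5)

For the divergences of information geometry, one property is enough.

**Corollary 1.** *Suppose that $M$ is a smooth manifold, that $D$ is $C^2$ and well-posed, and that each $f_x$ has a positive definite Hessian at $x$. Then (C) implies (N). For $d\ge3$, (C) is therefore equivalent to statement 2 of Theorem 2.*

(Proof in Appendix, Subsection 9.7)

## 6 Robustness of the population minimizers

Boundedness of $g$ and $gu$ is among the sufficient conditions for robustness in [1, Lemma 4]. If robustness is understood as the absence of breakdown, this condition decides the matter for every minimizer that merges.

**Corollary 2.** *Let $d\ge2$, and let $D$ be well-posed and satisfy (M). Put $X\doteq g\cdot(1,u)$.*

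1. *If $X$ is bounded, then for every sample $\nu$ and every $c>0$, the points $\mu(\nu+\nu')$ with $\nu'$ of total weight at most $c$ stay in a compact set.*
2. *If $X$ is unbounded, then for every $\nu$ and every $\epsilon>0$, no compact set contains all the points $\mu(\nu+\epsilon\delta_x)$, $x\in M$.*

*Proof.* Extend $X$ linearly to samples. The space $M$ is homeomorphic to the set of directions of the open convex cone $\Lambda$ over $\{1\}\times\Omega$. By (2), $\mu(\nu)$ corresponds to the direction of $X(\nu)$.

In case 1, adding a compact subset of $\overline\Lambda$ to $X(\nu)$ gives a compact subset of $\Lambda$.

In case 2, choose $x_k$ with $\|X(x_k)\|\to\infty$ and with convergent directions. Since $X$ is continuous, $x_k$ leaves every compact set, so the limit direction is not in $\Lambda$. The directions of $X(\nu)+\epsilon X(x_k)$ have the same limit. ∎

A translation equivariant minimizer on $\mathbb R^d$ satisfies $\mu(\delta_0+\delta_x)=x+\mu(\delta_{-x}+\delta_0)$, which rules out case 1. Thus merging, translation equivariance and robustness cannot hold together.

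Closure allows the last two. The divergence $\sqrt{1+\|x-y\|^2}-1$ is well-posed, translation invariant and of the form (5). Its minimizer stays bounded under any contamination of fixed weight smaller than that of the sample.

## 7 Discussion

In this section we discuss two-sided merging, symmetric divergences, and the sharpness of our hypotheses.

**Merging on both sides** — Let $D$ be conformal. By strict convexity, the $d+2$ functions $1,v,\varphi\circ v$ are linearly independent, and so are $1,u,\psi\circ u$. Hence (3) gives
$$\operatorname{span}\{D(\cdot:x)\}=\operatorname{span}\{1,v,\varphi\circ v\},\qquad\operatorname{span}\{D(y:\cdot)\}=g\cdot\operatorname{span}\{1,u,\psi\circ u\}.\tag{7}$$
Suppose that $d\ge2$, and that $D$ with its arguments swapped is also well-posed and satisfies (M). By Theorem 1, the second space then contains the constants too. So $1/g=\kappa\,\psi\circ u+\ell\circ u$, with $\kappa$ constant and $\ell$ affine.

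For a total Bregman divergence, $1/g=\sqrt{1+\|u\|^2}$. Solving for $\psi$ and conjugating shows that its right minimizers merge only if the graph of $\varphi$ lies on a sphere.

**Symmetric divergences** — Symmetry leaves only the classical geometries. Below, $\rho$ denotes geodesic distance.

**Theorem 3.** *Let $D$ be symmetric and well-posed.*

1. *Suppose that $d\ge2$ and (M) holds. Then $M$ can be identified with an open subset of Euclidean space, of the unit sphere or of hyperbolic space, so that $D$ is a multiple of $\rho^2$, $1-\cos\rho$ or $\cosh\rho-1$, respectively.*
2. *Suppose that $d\ge3$, that (C) and (N) hold, and that $D$ has compact balls. Then $M$ can be identified with the whole of Euclidean or hyperbolic space, so that $D$ is an increasing function of $\rho$.*

(Proof in Appendix, Subsection 9.8)

No triangle inequality or group of motions is assumed. In dimension one, and for coordinate mappings onto the whole line, [1, Lemma 7] finds only the square loss. The curved cases appear when $u$ or $v$ may have a smaller range. For example, the total Bregman divergence generated by $\varphi(v)=-\sqrt{1-\|v\|^2}$ equals $1-\cos\rho$, and is symmetric.

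**The bounds on the dimension** — Consider $D(y:x)=\sum_j(x^j-y^j)^4$ on $\mathbb R^d$. It is well-posed and has compact balls.

For $d=1$, (M) holds by convexity. The functions $f_x$ span a space of dimension five, whereas (7) allows three. So Theorem 1 fails for $d=1$.

For $d=2$, suppose $y\notin\operatorname{conv}S$, and choose $n$ with $n^\top(x-y)>0$ on $S$. Since $a+b>0$ implies $a^3+b^3>0$, we get $\sum_j(n^j)^3(x^j-y^j)^3>0$ on $S$. So $y$ is not a critical point for any sample on $S$. As in Subsection 9.6, it follows that $C(S)=\operatorname{conv}S$, and (C) and (N) hold. This hull property is classical for planar norms [22].

Statement 2 of Theorem 2 would now give (5), by an argument valid for $d\ge2$. Every bisector $\{x:f_x(y)=f_x(z)\}$ would then contain the segment between any two of its points. But the bisector of $\pm(1,2)$ is the curve $\{(a,b):a^3+a+2b^3+8b=0\}$, which is not straight. So Theorem 2 fails for $d=2$.

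**Branching** — Without smoothness, (N) is needed in every dimension $d\ge3$. We use a loss of the kind studied in tropical location theory [23]. Let $M=\mathbb R^{d+1}/\mathbb R\mathbf 1$ and
$$D(y:x)=\|(y-x)^\downarrow\|_2^2,\qquad z^\downarrow\doteq z-(\min_kz^k)\mathbf 1.$$
Each $f_x$ is strictly convex and coercive, and $D$ is well-posed. We claim that $C(\{x_1,\dots,x_n\})$ is the tropical hull, that is, the set of coordinatewise maxima $\max_i(c_i\mathbf 1+x_i)$.

Given $y$, put $c_i=\min_k(y^k-x_i^k)$ and $p=\max_i(c_i\mathbf 1+x_i)$. Then $c_i\mathbf 1\le p-x_i\le y-x_i$. So $f_{x_i}(p)<f_{x_i}(y)$ for all $i$, unless $p=y$. Hence minimizers lie in the tropical hull.

Conversely, let $p=\max_i(c_i\mathbf 1+x_i)$ and $y\neq p$. Represent $y$ so that $y\ge p$, with equality in some coordinate $k$. An index $i$ with $p^k=c_i+x_i^k$ satisfies $f_{x_i}(y)>f_{x_i}(p)$. So $p$ is Pareto optimal for the convex functions $f_{x_i}$, and therefore minimizes a weighted sum of them. This proves the claim, and (C) follows.

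Now take $y=(2,1,0,0,\dots)$ and $y'=(2,0,1,0,\dots)$. The segments $[0,y]$ and $[0,y']$ share the point $(1,0,0,0,\dots)$, and neither contains the other.

## 8 Conclusion

Conformal divergences are exactly the well-posed divergences whose cluster centers merge along segments, in every dimension $d\ge2$. From dimension three on, their $(u,v)$-geometric structure is already forced by closure and the absence of branching. The dual coordinates and the generator are therefore consequences of how population minimizers combine. The tropical example shows that branching admits other geometries, whose classification we leave open.

## References

[1] R. Nock, F. Nielsen and S.-i. Amari, "On conformal divergences and their population minimizers," *IEEE Trans. Inf. Theory*, vol. 62, 2016. Numbering as in arXiv:1311.5125.

[2] A. Banerjee, S. Merugu, I. Dhillon and J. Ghosh, "Clustering with Bregman divergences," *J. Mach. Learn. Res.*, vol. 6, 2005.

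[3] L. J. Savage, "Elicitation of personal probabilities and expectations," *J. Amer. Statist. Assoc.*, vol. 66, 1971.

[4] A. Banerjee, X. Guo and H. Wang, "On the optimality of conditional expectation as a Bregman predictor," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[5] J. Abernethy and R. Frongillo, "A characterization of scoring rules for linear properties," in *Proc. COLT*, 2012.

[6] B. Vemuri, M. Liu, S.-i. Amari and F. Nielsen, "Total Bregman divergence and its applications to DTI analysis," *IEEE Trans. Med. Imaging*, vol. 30, 2011.

[7] A. Goodwin, A. Lewis, G. López-Acedo and A. Nicolae, "Recognizing weighted means in geodesic spaces," arXiv:2406.03913.

[8] J. Zhang, "Divergence function, duality, and convex analysis," *Neural Computation*, vol. 16, 2004.

[9] A. N. Kolmogorov, "Sur la notion de la moyenne," *Atti Accad. Naz. Lincei*, vol. 12, 1930; M. Nagumo, "Über eine Klasse der Mittelwerte," *Japan. J. Math.*, vol. 7, 1930.

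[10] S. H. Chew, "A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox," *Econometrica*, vol. 51, 1983.

[11] A. Billot, I. Gilboa, D. Samet and D. Schmeidler, "Probabilities as similarity-weighted frequencies," *Econometrica*, vol. 73, 2005.

[12] H. Hamze Bajgiran and H. Owhadi, "Aggregation of models, choices, beliefs, and preferences," arXiv:2111.11630.

[13] T. Heskes, "Bias-variance decompositions: the exclusive privilege of Bregman divergences," arXiv:2501.18581.

[14] P. Navas, "Characterizing M-estimators using canonical divergences from information geometry," arXiv:2611.18141.

[15] R. Durier, "Optimal locations and inner products," *J. Math. Anal. Appl.*, vol. 207, 1997.

[16] T. Pakhrou, "Location problem and inner product spaces," *J. Funct. Anal.*, 2023.

[17] N. Kartik and A. Kleiner, "Convex choice," arXiv:2406.19063.

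[18] J. Cantwell and D. C. Kay, "Geometric convexity. III: Embedding," *Trans. Amer. Math. Soc.*, vol. 246, 1978.

[19] G. Debreu, "Topological methods in cardinal utility theory," in *Mathematical Methods in the Social Sciences*, Stanford Univ. Press, 1960.

[20] J. Aczél, *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

[21] H. Busemann, *The Geometry of Geodesics*. Academic Press, 1955.

[22] R. Wendell and A. Hurter, "Location theory, dominance, and convexity," *Oper. Res.*, vol. 21, 1973.

[23] A. Comăneci, "Tropical convexity in location problems," *Math. Methods Oper. Res.*, 2024.

[24] O. Veblen, "A system of axioms for geometry," *Trans. Amer. Math. Soc.*, vol. 5, 1904.

## 9 Appendix

We use three standard facts repeatedly.

- **(F1)** If there is a continuous bijection from an open subset of $\mathbb R^k$ onto $M$, then $k=d$ and the bijection is a homeomorphism. This follows from invariance of domain and Baire's theorem.
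- **(F2)** Let $V$ be open and convex, and let $\ell_y$, $y\in V$, be affine functions depending continuously on $y$. Suppose that $\ell_y\le\psi$ on $V$, with equality exactly at $y$. Then $\psi$ is strictly convex and has a continuous selection of subgradients. So it is $C^1$, and $\psi(x)-\ell_y(x)=D_\psi(x:y)$.
- **(F3)** A continuous function on an interval that takes strictly larger values immediately to the right of each point is strictly increasing.

### 9.1 Proof of Lemma 1

Let $s<t$, and suppose that $p=\mu_s(x,y)$ differs from $q=\mu_t(x,y)$. By uniqueness of minimizers, the affine function
$$r\mapsto(1-r)\big(f_x(q)-f_x(p)\big)+r\big(f_y(q)-f_y(p)\big)$$
is positive at $s$ and negative at $t$. So it is positive at $0$ and negative at $1$. This proves the monotonicity, and shows that $f_x$ maps $[x,y]$ homeomorphically onto $[0,f_x(y)]$.

The relation $z\in[x,y]$ is closed because $\mu_t(x,y)$ is continuous and $[0,1]$ is compact.

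The homotopy $\mu_t(x,\cdot)$ contracts $M$ to $x$. If $y$ lay in no $(x,z)$, it would also contract $M\setminus\{y\}$. This contradicts $H_d(M,M\setminus\{y\})\cong\mathbb Z$. ∎

### 9.2 Proof of Lemma 2

Let $\Phi(z)$ be the orthogonal projection of $-(f_{\nu_1}(z),f_{\nu_2}(z),f_{\nu_3}(z))$ onto the plane of vectors with zero sum. If $m(w)\ne m(w')$, adding the two optimality inequalities gives
$$(w-w')^\top\big(\Phi(m(w))-\Phi(m(w'))\big)>0.\tag{8}$$
So $\Phi$ embeds the compact set $T$ in the plane.

Write $y=m(w^0)$, where $w^0$ is necessarily interior to $W$. By (8), the linear homotopy between $\Phi(m(w))-\Phi(y)$ and $w-w^0$ does not vanish on $\partial W$. Hence $\Phi\circ m|_{\partial W}$ winds once around $\Phi(y)$, which proves the first assertion.

The loop also winds once around all nearby points, so $\Phi(T)$ contains a disc. By Baire's theorem, countably many arcs cannot cover a disc. ∎

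### 9.3 Proof of Theorem 1

Suppose that $D$ is conformal, and let $\mu$ be given by (2). Then $f_\nu(y)$ equals $\big(\sum_iw_ig(x_i)\big)D_\psi(u(\mu):u(y))$ plus a constant. So $D$ is well-posed with minimizer (2), its segments are straight in the coordinates $u$, and (M) holds.

Conversely, let $D$ be well-posed and satisfy (M). Call $(p,q,r)$ a *tripod* if $[p,q]$, $[q,r]$ and $[r,p]$ have a common point.

**Step 1: if the map $m$ in (4) is not injective, then $(\mu(\nu_1),\mu(\nu_2),\mu(\nu_3))$ is a tripod.**

By (M), $m$ maps straight segments of $W$ onto segments. Suppose $m(w)=m(w')$ with $w\ne w'$. Then $m$ is constant between $w$ and $w'$. For each $e\in W$, it therefore maps the triangle $ww'e$ into $[m(w),m(e)]$.

The triangles with $e$ rational, the sides of $W$ and the chord through $w,w'$ cover $W$. So $T$ is covered by countably many segments, and Lemma 2 gives $T=\Gamma$.

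The preimages of the three segments forming $\Gamma$ are thus closed sets that cover $W$, and each contains the corresponding side. By the covering form of Sperner's lemma, they have a common point.

**Step 2: for all $p\ne q$, some $(p,q,r)$ is not a tripod.**

Suppose otherwise, and let $\pi(r)$ be a common point of the three segments. By Lemma 1, $f_r$ strictly decreases along $[p,q]$ from $p$ to $\pi(r)$, and also from $q$ to $\pi(r)$. So $\pi(r)$ is the unique minimizer of $f_r$ on $[p,q]$. It follows that $\pi$ is a continuous retraction of $M$ onto $[p,q]$.

Order this arc from $p$ to $q$, fix $z\in(p,q)$, and let $O=\{r:\pi(r)>z\}$. This open set contains $q$ but neither $p$ nor $z$. Since $M$ is connected and $d\ge2$, the set $M\setminus\{z\}$ is connected. So $O$ has a boundary point $r\ne z$. Then $\pi(r)=z$, and hence $r\notin[p,q]$. Choose $r_k\in O$ with $r_k\to r$.

Both $[p,r]$ and $[p,r_k]$ contain $[p,z]$. Just beyond $z$, the second follows $[p,q]$, where $f_r$ increases. Since $f_r$ decreases along the first,
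$$[p,r]\cap[p,r_k]=[p,z].$$
The map $m$ of $(\delta_p,\delta_r,\delta_{r_k})$ takes the value $z\neq p$ on both sides issued from the first vertex, so it is not injective. By Step 1, $[r,r_k]$ meets $[p,z]$. Letting $k\to\infty$ gives $r\in[p,z]$, a contradiction.

Applying Step 1 to $(\nu,\nu',\delta_r)$, with $r$ provided by Step 2, we obtain:
$$\mu(\nu)\ne\mu(\nu')\quad\Longrightarrow\quad t\mapsto\mu((1-t)\nu+t\nu')\ \text{ is injective on }[0,1].\tag{9}$$

**Step 3: an additive summary.**

Let $\mathcal K$ be the cone of samples and $\mathcal V$ its linear span. The set $K_y=\{\nu:\mu(\nu)=y\}$ is a convex cone containing $\delta_y$. Its span is $E_y=K_y-K_y$.

If $\nu\in\mathcal K$ and $\nu+\sigma=\sigma'$ with $\sigma,\sigma'\in K_y$, then (9) forces $\mu(\nu)=y$. Hence
$$E_y\cap\mathcal K=K_y.\tag{10}$$

Let $z\ne y$, and choose $r$ with $z\in(y,r)$. For each $\nu\in K_y$, the minimizers of mixtures of $\nu$ and $\delta_r$ cover $[y,r]$. So there is $s(\nu)>0$ with $s(\nu)\nu+\delta_r\in K_z$. It follows that $s(\nu)\nu-s(\delta_y)\delta_y\in E_y\cap E_z$. Since $\delta_y\notin E_z$ by (10),
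$$E_y=(E_y\cap E_z)\oplus\mathbb R\delta_y\qquad(y\ne z).\tag{11}$$

In particular, if one $E_y$ were a hyperplane of $\mathcal V$, all would be. This is impossible. Indeed, take three points that do not form a tripod, so that their map $m$ is injective. Let $y$ be the image of the center of $W$. If $E_y$ were a hyperplane, it would meet $W$ in a nontrivial segment, on which $m$ is constant by (10).

We now use a classical argument on subspaces that meet pairwise in hyperplanes. Fix $a\ne b$, and put $N=E_a\cap E_b$ and $P=E_a+E_b$. By (11), $N$ is a hyperplane of $E_a$, and $E_a$ is a hyperplane of $P$.

For $y\ne a,b$, consider the two hyperplanes $E_y\cap E_a$ and $E_y\cap E_b$ of $E_y$. If they coincide, they equal $N$. If they differ, they span $E_y$, and so $E_y\subseteq P$.

Since $P\ne\mathcal V$, some $E_c$ is not contained in $P$. Then $N$ is a hyperplane of $E_c$, and $E_c\cap P=N$. If $E_y\subseteq P$, the hyperplane $E_y\cap E_c$ of $E_c$ lies in $N$, so it equals $N$. Thus every $E_y$ contains $N$, and (11) gives
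$$E_y=N\oplus\mathbb R\delta_y\qquad\text{for all }y.$$

Let $X:\mathcal V\to\mathcal V/N$ be the quotient map, and write $X(y)$ for $X(\delta_y)$. By (10), $N\cap\mathcal K=K_a\cap K_b=\emptyset$. So the convex cone $X(K_y)\subseteq\mathbb RX(y)$ omits $0$. Using (10) again,
$$\mu(\nu)=y\quad\Longleftrightarrow\quad X(\nu)\in\mathbb R_{>0}\,X(y).\tag{12}$$

**Step 4: the coordinate mapping.**

By (12), $M$ is in bijection with the rays of the convex cone $\Lambda=X(\mathcal K)$. If $X(x_0),\dots,X(x_k)$ are linearly independent, then $\mu$ embeds their $k$-simplex of weights in $M$, so $k\le d$. Therefore $\mathcal V/N$ has finite dimension, and $\Lambda$ has an interior point $X(x)$.

By Lemma 1, every other $X(y)$ is a positive combination of $X(x)$ and some $X(z)$. Hence $\Lambda$ is open. As $0\notin\Lambda$, some linear form is positive on $\Lambda$. Taking it as first coordinate, we can write
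$$X(x)=g(x)\,(1,u(x)),\qquad g>0,$$
where $u$ is a bijection from $M$ onto an open convex set $\Omega$.

Now (12) is formula (2). This formula and the continuity of $\mu$ in the weights show that $u^{-1}$ is continuous on every simplex, hence on $\Omega$. By (F1), $\Omega\subseteq\mathbb R^d$ and $u$ is a homeomorphism. Formula (2) for $\delta_x+\delta_a$ shows that $g$ is continuous at every $x\ne a$, and $a$ is arbitrary.

**Step 5: the generator.**

This step is the characterization of [3], [4], [5]. We include a proof that uses only continuity. Identify $M$ with $\Omega$, put $L_x=f_x/g(x)$, and extend $L$ linearly to samples. Then $L_\nu$ is minimized at the ordinary mean of $\nu$.

Let $\nu$ have total weight one and mean $z$. Fix $x$, and put $y_s=(z+sx)/(1+s)$ for $s\ge0$. The functions
$$s\mapsto\min(L_\nu+sL_x)\qquad\text{and}\qquad s\mapsto\min(L_z+sL_x)$$
are continuous and concave. Both minima are attained at $y_s$, so both functions have the supergradient $L_x(y_s)$ at $s$. Their difference $(L_\nu-L_z)(y_s)$ is therefore constant in $s$. Letting $s\to\infty$, and recalling that $x$ is arbitrary, we see that $L_\nu-L_z$ is constant on $\Omega$.

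Fix $y_0$ and put $\psi(x)=L_x(y_0)$. We have just shown that $\ell_y(x)\doteq\psi(x)-L_x(y)$ is affine in $x$. By (F2), $L_x(y)=D_\psi(x:y)$. This ends the proof of Theorem 1. ∎

### 9.4 Proof of Lemma 3

We use the embedding theorem of ordered geometry. It is classical in dimension three [24], and is proved in general by Cantwell and Kay [18].

> Let a set carry a family of totally ordered subsets, called lines, each order-isomorphic to $\mathbb R$. Suppose that two distinct points lie on exactly one line, and let segments be the closed intervals of lines. Assume Peano's axiom: if $x\in[a,c]$ and $y\in[x,b]$, then $y\in[c,z]$ for some $z\in[a,b]$. If the dimension is at least three, that is, if the set is not the flat spanned by three points, then a bijection onto a convex subset of a real vector space maps segments onto straight segments.

**Lines.** We first show that
$$b\in(a,c),\ \ c\in(b,e)\quad\Longrightarrow\quad b,c\in[a,e].\tag{13}$$
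The set of $z\in[c,e]$ with $b\in[a,z]$ is closed and contains $c$. Let $z$ be its last point, and suppose $z\ne e$. Choose $z'$ with $z\in(a,z')$.

Both $[b,z']$ and $[b,e]$ contain $z\ne b$, so by (N) one contains the other. Let $z''\in\{z',e\}$ be the endpoint of the smaller one. It lies beyond $z$ on $[b,e]$. It also lies on $[b,z']\subseteq[a,z']$, so $b\in[a,z'']$. This contradicts the choice of $z$. Hence $b\in[a,e]$, and (13) follows.

Now let two segments share points $p\ne q$, and orient both from $p$ to $q$. By (N), their parts starting at $p$ are nested, and so are their parts ending at $q$. By (13), their union is a segment.

Define the line $pq$ as the union of all segments containing $p$ and $q$. This is a directed union of arcs. It is therefore totally ordered, its closed intervals are segments, and any two of its points define the same line. The function equal to $-f_p$ before $p$ and to $f_p$ after $p$ maps it increasingly onto a real interval. This interval is open by Lemma 1.

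**Peano's axiom.** Use (4) with $\delta_a,\delta_b,\delta_c$, and let $J=\bigcup_{z\in[a,b]}[c,z]$. By (C), we have $\Gamma\subseteq J\subseteq T$, and $\mu_t(c,\cdot)$ contracts $J$ within itself. If some $y\in T$ were outside $J$, the loop $m|_{\partial W}$ would be contractible in $T\setminus\{y\}$, contrary to Lemma 2. So $T=J$. The point $y$ in Peano's axiom belongs to $T$ by (C), and the axiom follows.

**Dimension.** $M$ is not a line, since it is not a countable union of arcs. Suppose that it is a plane. Take a triangle with perimeter $\Gamma$ and an interior point $o$. In an ordered plane, the ray from $o$ through any $x\ne o$ meets $\Gamma$ in exactly one point $\gamma(x)$ [24].

The graph of $\gamma$ is defined by the closed condition that $\gamma\in[o,x]$ or $x\in[o,\gamma]$. As $\Gamma$ is compact, $\gamma$ is continuous. So $x\mapsto(\gamma(x),f_o(x))$ injects $M\setminus\{o\}$ continuously into the surface $\Gamma\times\mathbb R$. This contradicts $d\ge3$.

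**Topology.** The embedding theorem gives a bijection $u$ from $M$ onto a convex set $\Omega$, which preserves segments. The preimage of every polytope is compact. This follows by induction on the number of vertices, since the join of $x$ with a compact set $Z$ is the image of $[0,1]\times Z$ under $(t,z)\mapsto\mu_t(x,z)$.

Let $\Delta\subseteq\Omega$ be a simplex. Closed half-spaces cut $\Delta$ in polytopes, so $u$ is continuous on the compact set $u^{-1}(\Delta)$. It is therefore a homeomorphism onto $\Delta$, and $\dim\Delta\le d$.

Thus $\Omega$ has finite dimension. It is open in its affine hull because segments extend, and $u^{-1}$ is continuous on it. We conclude by (F1). ∎

### 9.5 Proof of Lemma 4

We use Debreu's theorem [19] in the following form.

> Let $f$ be continuous and strictly increasing in each variable on a product of $d\ge3$ intervals. Suppose that, for each set $I$ of variables, the preorder that $f$ induces on these variables does not depend on the values at which the others are fixed. Then $f$ induces the same preorder as a sum of $d$ continuous strictly increasing functions of one variable each.

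**Step 1: limit forms.** Let $y_k\ne z_k$ both tend to $q\in\Omega$. We claim that, along a subsequence, there is a nonzero affine function $h$ with $h(q)=0$ such that
$$x\in\Omega,\ h(x)\ne0\quad\Longrightarrow\quad f_x(y_k)-f_x(z_k)\text{ has the sign of }h(x)\text{ for large }k.\tag{14}$$
We call $h$ a *limit form*.

By (6), $z_k$ is not in the convex hull of $\{x:f_x(y_k)\le f_x(z_k)\}$. So there is a unit vector $n_k$ such that
$$n_k^\top(x-z_k)>0\ \Longrightarrow\ f_x(y_k)>f_x(z_k).$$
Likewise, there is a unit vector $n'_k$ such that
$$n_k'^\top(x-y_k)<0\ \Longrightarrow\ f_x(y_k)<f_x(z_k).$$
Pass to limits $n$ and $n'$. If $n\ne n'$, the point $x=q+\epsilon(n-n')$, with $\epsilon>0$ small, satisfies both premises for large $k$. This is absurd, so $n=n'$, and $h(x)=n^\top(x-q)$ satisfies (14).

**Step 2: charts.** Call $a_1,\dots,a_d\in\Omega$ a *frame* at $q$ if $q,a_1,\dots,a_d$ are affinely independent. Let $A$ be the affine hull of the $a_i$.

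The map $(f_{a_1},\dots,f_{a_d})$ is injective near $q$, since otherwise some limit form would vanish at $q$ and at every $a_i$. By invariance of domain, it maps a neighborhood $U$ of $q$, disjoint from $A$, homeomorphically onto an open box.

Let $x=\sum_i\lambda_ia_i\in A\cap\Omega$, with $\sum_i\lambda_i=1$. We claim that, in this chart, $f_x$ is strictly increasing, constant or strictly decreasing in the $j$th coordinate, according as $\lambda_j$ is positive, zero or negative.

Start at any point of $U$ and increase the $j$th coordinate alone, by amounts tending to zero. Every resulting limit form vanishes at $a_i$ for $i\ne j$. So $h(a_j)\neq0$, and (14) gives $h(a_j)>0$. Since $h(x)=\lambda_jh(a_j)$, the strict cases follow from (14) and (F3). If $\lambda_j=0$, approximate $x$ within $A\cap\Omega$ from both sides and use the continuity of $D$.

We also record a uniqueness property.

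**(U)** Let $a,a'$ be two points of a frame at $q$. Let $\theta,\tilde\theta,\theta',\tilde\theta'$ be continuous, with $\theta\sim_q\tilde\theta\sim_qf_a$ and $\theta'\sim_q\tilde\theta'\sim_qf_{a'}$. If $\theta+\theta'\sim_q\tilde\theta+\tilde\theta'$, then near $q$ we have $\tilde\theta=\alpha\theta+c$ and $\tilde\theta'=\alpha\theta'+c'$, with the same $\alpha>0$.

Indeed, $(\theta,\theta')$ ranges over an open rectangle, on which the hypothesis reads $G(s+t)=G_1(s)+G_2(t)$ with continuous, strictly increasing functions. This is Pexider's equation, whose continuous solutions are affine with a common slope [20].

**Step 3: linearity on a frame.** We show that, for each frame at $q$, there are continuous functions $\theta_i\sim_qf_{a_i}$ such that
$$f_x\sim_q\sum_i\lambda_i\theta_i\qquad\text{for every convex combination }x=\sum_i\lambda_ia_i.\tag{15}$$
The neighborhood implicit in (15) may depend on $x$.

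Suppose first that all $\lambda_i$ are positive. For a nonempty set $I$ of indices, put
$$x_I=\frac{\sum_{i\in I}\lambda_ia_i}{\sum_{i\in I}\lambda_i}.$$
By Step 2, $f_{x_I}$ depends only on the coordinates in $I$.

Replacing one $a_i$ with $i\in I$ by $x_I$ gives another frame. In it, $x$ has positive coefficients on $x_I$ and on the $a_j$ with $j\notin I$, and zero coefficients elsewhere. By Step 2 again, near $q$ the function $f_x$ depends only on $f_{x_I}$ and $(f_{a_j})_{j\notin I}$, and is strictly increasing in the first.

So, on a small box, $f_x$ orders the coordinates in $I$ as $f_{x_I}$ does, whatever the values of the others. Debreu's theorem gives continuous functions $\theta_i^x\sim_qf_{a_i}$ with
$$f_{x_I}\sim_q\sum_{i\in I}\theta_i^x\qquad\text{for every nonempty }I.\tag{16}$$

Let $\theta_i$ be the functions obtained when all $\lambda_i$ are equal. By (16) and (U), the pair $(\theta_i^x,\theta_j^x)$ is determined near $q$ by $\lambda_i/\lambda_j$, up to a common positive factor and additive constants.

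Given $x$ and $i$, choose two other indices $j\neq k$. Choose $x'$ with positive coefficients such that $\lambda'_i/\lambda'_j=\lambda_i/\lambda_j$ and $\lambda'_i=\lambda'_k$. Comparing through $x'$ gives
$$\theta_i^x=\kappa_i(x)\,\theta_i+\text{const},\qquad\kappa_i(x)>0.$$
Moreover, $\kappa_i/\kappa_j=\chi_{ij}(\lambda_i/\lambda_j)$ for positive functions $\chi_{ij}$ with $\chi_{ij}(1)=1$. For distinct $i,j,k$,
$$\chi_{ij}(s)\,\chi_{jk}(t)=\chi_{ik}(st).$$
Setting $s=1$ or $t=1$ shows that all the $\chi_{ij}$ equal one multiplicative function $\chi$.

To identify $\chi$, move from $q$ in the direction $(1,1,-1,0,\dots,0)$ of the chart $\theta$. By (16), a resulting limit form vanishes at $(a_1+a_3)/2$, at $(a_2+a_3)/2$, and at $a_j$ for $j>3$. Since $f_{a_1}$ increases, $(h(a_i))_i$ is a positive multiple of $(1,1,-1,0,\dots,0)$.

By (14), $\chi(s)+\chi(t)-1$ therefore has the sign of $s+t-1$ whenever the latter is nonzero. In particular $\chi<1$ on $(0,1)$. So $\chi$ is increasing, and $\chi(t)=t^\beta$ for some $\beta>0$. Letting $s=t$ tend to $1/2$ from both sides gives $\beta=1$. Thus $\kappa(x)$ is proportional to $\lambda$, and (16) yields (15), including on the faces.

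**Step 4: a local generator.** Fix $q$, and a simplex with vertices $a_0,\dots,a_d\in\Omega$ that contains $q$ in its interior. Each facet is a frame at $q$, and Step 3 attaches functions to its vertices. Normalize all these functions to vanish at $q$.

Since $d\ge3$, two facets through $a_0$ share an edge at $a_0$. By (U), the functions of these facets can be rescaled so that all attach the same function $L_0$ to $a_0$. By (U) again, those containing $a_j$ then attach the same function $L_j$ to it.

Every triangle $a_0a_ia_j$ lies in one of these facets. So there is an open convex neighborhood $V$ of $q$, inside the simplex, such that
$$L_i\sim_yf_{a_i},\qquad L_i+L_j\sim_yf_{(a_i+a_j)/2}\qquad\text{for all }i,j\text{ and all }y\in V.\tag{17}$$
For $x\in\mathbb R^d$ with barycentric coordinates $\lambda_0,\dots,\lambda_d$, put $L_x=\sum_i\lambda_iL_i$. We claim that
$$f_x\sim_yL_x\qquad\text{for all }y\in V\text{ and all }x\in\Omega\setminus\{y\}.\tag{18}$$

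Fix $y\in V$, and call $x$ *good* if $f_x\sim_yL_x$. Each facet is a frame at $y$. By (17) and (U), the functions that Step 3 provides for it at $y$ agree with the $L_i$, up to a common factor and constants. So all points of the facets are good.

Next, if a line avoiding $y$ contains three good points, then all its points in $\Omega$ are good. To see this, take a segment of the line, inside $\Omega$, that contains the three points and the point to be tested. Complete its endpoints to a frame at $y$. On this segment, (15) gives functions $\Theta_x\sim_yf_x$ that depend affinely on $x$.

Write the good points as $x_1$, $x_2$ and $(1-t)x_1+tx_2$, with $0<t<1$. Then
$$(1-t)\Theta_{x_1}+t\,\Theta_{x_2}\sim_y(1-t)L_{x_1}+tL_{x_2}.$$
By (U), $L_{x_i}=\alpha\Theta_{x_i}+c_i$ near $y$ for $i=1,2$. Both families are affine in $x$, so $L_x=\alpha\Theta_x+c(x)$ along the segment, whose points are therefore good.

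This rule first shows that every point of $\Omega$ on the hyperplane of a facet is good. Let $x\ne y$ lie on none of these hyperplanes. A generic line through $x$ passing close to $a_0$ avoids $y$, and meets three of the hyperplanes through $a_0$ in three distinct points of $\Omega$. So $x$ is good, and (18) holds.

For $x,y\in V$, put $\psi(x)=-L_x(x)$ and $\ell_y(x)=-L_x(y)$. Let $x\ne y$. By (6) applied to pairs, $f_x$ strictly increases along the straight segment from $x$ to $y$. By (18) and continuity, so does $L_x$. Hence $\ell_y(x)<\psi(x)$. By (F2), $\psi$ is strictly convex and $C^1$ on $V$, and $\ell_y$ is its tangent affine function at $y$.

**Step 5: gluing.** Call *local generator* a strictly convex $C^1$ function $\psi$ on an open convex set $V\subseteq\Omega$ for which (18) holds with
$$L_x(y)=-\psi(y)-(x-y)^\top\nabla\psi(y).$$
Local generators exist near every point. If $\psi$ is one, so is $\alpha\psi+c$, for $\alpha>0$ and $c$ affine.

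Conversely, let $\psi$ and $\tilde\psi$ be local generators near $y$. Applying (U) to the edges of a simplex around $y$ gives $\tilde L_{a_i}=\alpha L_{a_i}+c_i$ near $y$, with one common $\alpha$. Hence $\tilde\psi=\alpha\psi+c$ near $y$, for a unique pair $(\alpha,c)$.

The germs of local generators thus form a covering space of $\Omega$. As $\Omega$ is simply connected, this covering has a section. The section is a $C^1$ function $\psi$ on $\Omega$ that is locally strictly convex, hence strictly convex. Finally, $D_\psi(x:\cdot)=\psi(x)+L_x$, so (18) is the assertion of Lemma 4. ∎

### 9.6 Proof of Theorem 2

**(1 ⇒ 2)** Use Lemma 3 to identify $M$ with $\Omega$. By (C), $C(S)$ is convex, so it contains $\operatorname{conv}S$. Each $z\in\operatorname{conv}S$ is therefore the unique minimizer of a sample on $S$. This gives (6), and Lemma 4 applies.

**(2 ⇒ 1)** Identify $M$ with $\Omega$. Let $y\notin\operatorname{conv}S$, and choose $n$ with $n^\top(x-y)>0$ on $S$. For small $\epsilon>0$, there is $y'$ near $y$ with $\nabla\psi(y')=\nabla\psi(y)+\epsilon n$. For every $x\in S$,
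$$D_\psi(x:y)-D_\psi(x:y')=D_\psi(y':y)+\epsilon\,n^\top(x-y')>0.$$
So $f_x(y')<f_x(y)$ on $S$, and $y\notin C(S)$. Thus $C(S)\subseteq\operatorname{conv}S$.

If $S$ is affinely independent, $\mu$ is a continuous map from the simplex of weights to $\operatorname{conv}S$ that sends each face into the corresponding face. Such a map is onto. By Carathéodory's theorem, $C(S)=\operatorname{conv}S$ for every finite $S$. This gives (C) and (N).

**Compact balls.** Let $z\ne x$. The function $f_x$ strictly increases along rays from $x$, and each ray leaves the compact ball $\{f_x\le f_x(z)\}$. So each ray meets the sphere $\{f_x=f_x(z)\}$ exactly once. This compact sphere is thus homeomorphic to $S^{d-1}$, and is connected.

The function $B(\cdot:x)$ is locally constant on the sphere, hence constant. Along one ray, which meets all the spheres, both $f_x$ and $B(\cdot:x)$ increase strictly and continuously. This gives (5). ∎

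### 9.7 Proof of Corollary 1

Suppose that (N) fails. Then $[x,y]\cap[x,y']=[x,z]$ for some $z\notin\{x,y,y'\}$. Let $G(p)=\mathrm df_p(z)\in T_z^*M$, so that $G(z)=0$.

Differentiating the identity $\mathrm df_p(p)=0$ shows that the derivative of $G$ at $z$ is minus the Hessian of $f_z$. Hence $G$ is injective near $z$. After moving $x$ toward $z$ along $[x,z]$, we may assume that $G(x)\ne0$.

For $p\in[y,z]\cup[z,y']$, we have $z\in[x,p]$. So $(1-t)G(x)+tG(p)=0$ for some $t\in[0,1]$, which gives $G(p)\in\mathbb R_{\le0}\,G(x)$. Thus $G$ maps a small arc around $z$ continuously and injectively into a half-line, and sends its interior point $z$ to the endpoint. This is impossible. ∎

### 9.8 Proof of Theorem 3

**Part 1.** By Theorem 1 and (7), the span $\mathcal F$ of the $f_x$ has dimension $d+2$ and contains the constant function $\mathbf 1$. Since $D$ is symmetric, the rule $Q(f,f_y)=f(y)$ defines a nondegenerate symmetric bilinear form on $\mathcal F$. It satisfies
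$$Q(f_x,f_x)=0,\qquad Q(\mathbf 1,f_x)=1,\qquad Q(f_x-f_y,f_x-f_y)=-2D(y:x).\tag{19}$$

The first two equations define a smooth quadric of dimension $d$. By invariance of domain, $x\mapsto f_x$ embeds $M$ in it as an open subset. The tangent space at $f_x$ is the orthogonal complement of the plane spanned by $f_x$ and $\mathbf 1$. This plane has signature $(1,1)$, so $Q$ is nondegenerate on the tangent space. It is negative definite there by the third equation of (19). Hence $Q$ has signature $(1,d+1)$.

Let $\kappa=Q(\mathbf 1,\mathbf 1)$. If $\kappa=0$, then $-Q$ is an inner product on $\mathbf 1^\perp/\mathbb R\mathbf 1$, and (19) gives $D=\rho^2/2$.

If $\kappa\ne0$, the vectors $e_x=f_x-\mathbf 1/\kappa$ lie in $\mathbf 1^\perp$ and satisfy $Q(e_x,e_y)=D(y:x)-1/\kappa$. For $\kappa>0$, they lie on a sphere in a negative definite space, and $D=(1-\cos\rho)/\kappa$. For $\kappa<0$, they lie on one sheet of a hyperboloid in a Lorentzian space, and $D=(\cosh\rho-1)/|\kappa|$.

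**Part 2.** We use two classical results.

- Aczél's theorem [20]: a continuous associative operation on an interval, strictly increasing in each argument, has the form $H^{-1}(H(s)+H(t))$, with $H$ continuous and strictly increasing.
- Busemann's bisector theorem [21, §47]: a $G$-space in which every bisector contains a shortest path between any two of its points is Euclidean, hyperbolic or spherical. A $G$-space is a geodesic metric space with compact closed balls, in which shortest paths extend locally and uniquely.

Identify $M$ with $\Omega$, so that (5) holds and spheres are connected. Each $f_x$ takes all its values on every ray from $x$. If $y\in(x,z)$, symmetry gives $f_x(z)=f_z(x)>f_z(y)=f_y(z)$. So all the $f_x$ have the same range $[0,R)$.

Fix $x$ and $s\in(0,R)$. For $z$ with $f_x(z)>s$, let $y(z)$ be the point of $[x,z]$ at which $f_x=s$. By (6) and symmetry,
$$\tau(z)\doteq f_{y(z)}(z)=\min\{f_y(z):f_x(y)\le s\}.$$
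We claim that this continuous function is constant on spheres around $x$.

In the coordinates $v=\nabla\psi(z)$, the function $B(z:x)$ is $C^1$, with gradient $z-x$ by (3). For fixed $y=y(z)$, the gradient of $B(\cdot:y)$ at $z$ is $z-y$, a positive multiple of $z-x$. By the minimum formula and (F3), $\tau$ therefore strictly decreases along every $C^1$ curve on which $B(\cdot:x)$ has negative derivative.

Use $B(\cdot:x)$ as the first of a system of local $C^1$ coordinates. Comparing points along straight lines in these coordinates, and passing to the limit, shows that $\tau$ is locally constant on spheres. The claim follows by connectedness.

Along a ray, $\tau$ increases strictly through $(0,R)$. So there is a function $r_x$ such that, for $y\in(x,z)$,
$$D(x:z)=r_x\big(D(x:y),D(y:z)\big).$$
Reading the segment backwards shows that
$$D(x:z)=r_x(s,t)\quad\Longrightarrow\quad r_z(t,s)=r_x(s,t).\tag{20}$$

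Let $r=r_x(s,t)$, and let $x'\neq x$ satisfy $f_x(x')<r$. The line $xx'$ meets the sphere $\{f_x=r\}$ in two points, one with $f_{x'}<r$ and one with $f_{x'}>r$. So some $z$ has $D(x:z)=D(x':z)=r$. Applying (20) twice gives $r_{x'}(s,t)=r$. Hence $r_x(s,t)$ is locally constant in $x$, and so independent of $x$. We denote it by $s\oplus t$, and let $0$ be neutral.

By construction and (20), $\oplus$ is continuous, commutative and strictly increasing. Considering four collinear points shows that it is associative. Aczél's theorem gives an increasing homeomorphism $H:[0,R)\to[0,\infty)$ such that $\rho\doteq H\circ D$ is additive along segments.

If $y\notin[x,z]$, then $\rho(x,y)+\rho(y,z)>\rho(x,z)$. This is clear when $\rho(x,y)\ge\rho(x,z)$. Otherwise, apply (6) to the point of $[x,z]$ at distance $\rho(x,y)$ from $x$.

So $(M,\rho)$ is a noncompact $G$-space whose shortest paths are the segments. By (3) and (5), each bisector $\{x:f_x(y)=f_x(z)\}$ is the intersection of $\Omega$ with a hyperplane, and so is convex. By Busemann's theorem, $(M,\rho)$ is Euclidean or hyperbolic space. ∎
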